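# The Wild Bootstrap for Counting Process-Based Statistics: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wild bootstrap is widely used to calibrate confidence bands and tests for time-to-event data. Dietrich, Dobler and de Gunst proved its validity for a general class of counting process-based statistics by means of two versions of Rebolledo's central limit theorem. We give a short proof of their theorem that invokes no martingale or functional central limit theorem. The original martingale is treated as a compensated bootstrap replicate whose multipliers all equal one. Since the constant one and two independent multipliers are orthonormal, a single exponential identity shows that the statistic and two replicates converge to independent copies of the same Gaussian process. Conditional convergence then follows from a second moment calculation. The argument also removes the fourth moment condition on the multipliers.

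**Keywords:** counting processes, exponential martingale, resampling, survival analysis, weak convergence

## 1 Introduction

When a clinical study reports an estimated survival curve, its uncertainty is best conveyed by a band that covers the whole true curve with a prescribed probability. The width of such a band depends on the law of the estimation error as a process in time. This law is rarely available in closed form, even asymptotically, so it is usually approximated by resampling.

The wild bootstrap goes back to Wu (1986). In the form proposed by Lin et al. (1993) and Lin (1997), it attaches an independent random multiplier to every observed event. Beyersmann et al. (2013) justified non-normal multipliers for competing risks. Bluhmki et al. (2019) allowed repeated events and gave two proofs for Nelson–Aalen estimators, one through conditional martingales and one through conditional finite-dimensional convergence and tightness. Dobler et al. (2019) used conditional martingales in Cox models.

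The work closest to ours is that of Dietrich, Dobler and de Gunst (2023), henceforth DDG. Their main result, Theorem I.3.10, covers parametric, semiparametric and nonparametric statistics at once. Its proof treats the estimator and its bootstrap counterpart separately, each with its own filtration and its own version of the theorem of Rebolledo (1980). The journal version (Dietrich et al., 2025) also proceeds through a variant of that theorem. Our numbering and comparisons refer to the 2023 version.

In this paper we derive DDG's theorem from one unconditional limit statement, which we prove directly. The key observation is that, for two independent multipliers $G$ and $G'$, the vector $\xi=(1,G,G')^\top$ satisfies
$$\mathbb E(\xi\xi^\top)=I_3 .$$
Attaching a copy of $\xi$ to each event and compensating produces the original martingale together with two bootstrap replicates. The identity above makes their limits independent and identically distributed.

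The devices we combine are classical.

- The use of two replicates is due to Hoeffding (1952); see Bücher and Kojadinovic (2019, Lemma 2.3) for a general formulation.
- Joint limits of this type are familiar for empirical processes of i.i.d. data (van der Vaart and Wellner, 1996, Section 2.9).
- Computing characteristic functions with stochastic exponentials is a standard method (Jacod and Shiryaev, 2003, Chapter VIII).
- Controlling the oscillations of martingales through their finite-dimensional limits is an idea found in Loynes (1976) and Aldous (1989).

Our contribution is to combine them so that no separate limit theory for the bootstrap is needed. What we use from each is proved below.

Section 2 contains the set-up and a law of large numbers. Section 3 contains the joint limit and the main theorem. An example follows in Section 4 and a discussion in Section 5. The proofs are collected in the appendix.

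## 2 General Set-Up and a Law of Large Numbers

Let $N_1,\dots,N_n$ be counting processes on $\mathcal T=[0,\tau]$ without common jumps, adapted to the filtration $\mathcal F_1$ of the observations. The $j$-th jump time of $N_i$ is $T_{i,j}$. The compensator of $N_i$ is $\Lambda_i(t)=\int_0^t\lambda_i(u)\,du$, with $\mathbb E\Lambda_i(\tau)<\infty$, and $M_i=N_i-\Lambda_i$. The complete data are represented by $\mathcal F=\mathcal F_1(\tau)$, which DDG also call $\mathcal F_2(0)$.

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|x\|=\sup_{t\in\mathcal T}|x(t)|$ and $v^{\otimes2}=vv^\top$. Processes are jointly measurable, and for processes the symbols $o_p$ and $O_p$ refer to $\|\cdot\|$. Sums and maxima over $i$ run over $i\le n$. The space $(D(\mathcal T))^r$ of càdlàg paths carries the product Skorohod topology. By $d$ we denote any metric for the weak topology of laws on this space, such as the Prohorov distance.

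A $p$-dimensional function $X$ is estimated by
$$X_n(t)=\frac1n\sum_i\int_0^t k_{n,i}(u,\hat\beta_n)\,dN_i(u),$$
where $\hat\beta_n$ is a consistent estimator of $\beta_0\in\mathbb R^q$. The $p\times q$ Jacobian of $k_{n,i}$ with respect to $\beta$ is denoted by $K_{n,i}$. The expansion of $\hat\beta_n$ involves $b$-dimensional integrands $g_{n,i}(t,\beta)$ and a random $q\times b$ matrix $C_n$. Put $h_{n,i}=(k_{n,i}^\top,g_{n,i}^\top)^\top$.

An integrand written without its parameter is evaluated at $\beta_0$, and a hat indicates evaluation at $\hat\beta_n$. As in DDG, $h_{n,i}$ is predictable and locally bounded, and $\hat h_{n,i}$ is determined by the data. For predictable integrands $f=(f_{n,i})$ let
$$D_{n,f}(t)=\frac1{\sqrt n}\sum_i\int_0^t f_{n,i}\,dM_i .$$
The asymptotic representation (I.11) of DDG then reads
$$\sqrt n(X_n-X)=D_{n,k}+B_nC_nD_{n,g}(\tau)+o_p(1),\qquad B_n(t)=\frac1n\sum_i\int_0^tK_{n,i}\,dN_i. \tag{1}$$

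The next three assumptions are implied by Assumptions I.2.1, I.2.3 and I.2.5 of DDG. As in their proofs, *bounded* means bounded by a constant, uniformly in $i$ and $t$.

**Assumption 2.1.** *There are processes $\tilde h_i$, $i\in\mathbb N$, such that*

1. *$\max_i\|h_{n,i}-\tilde h_i\|$ and $\max_i\|\hat h_{n,i}-\tilde h_i\|$ are $o_p(1)$;*
2. *the $\tilde h_i$ are bounded;*
3. *for each fixed $t$, the pairs $(\tilde h_i(t),\lambda_i(t))$ are pairwise independent and identically distributed.*

**Assumption 2.2.** *There are processes $\tilde K_i$, $i\in\mathbb N$, such that*

1. *$\max_i\|K_{n,i}-\tilde K_i\|$ and $\max_i\|\hat K_{n,i}-\tilde K_i\|$ are $o_p(1)$;*
2. *the $\tilde K_i$ are bounded and predictable;*
3. *for each fixed $t$, the pairs $(\tilde K_i(t),\lambda_i(t))$ are pairwise independent and identically distributed.*

**Assumption 2.3.** *$C_n=C+o_p(1)$ for a deterministic matrix $C$.*

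To describe the limit, define the continuous functions
$$V_{\tilde h}(t)=\int_0^t\mathbb E\big(\tilde h_1(u)^{\otimes2}\lambda_1(u)\big)du,\qquad B(t)=\int_0^t\mathbb E\big(\tilde K_1(u)\lambda_1(u)\big)du .$$
Let $D_{\tilde h}=(D_{\tilde k}^\top,D_{\tilde g}^\top)^\top$ be a continuous centred Gaussian martingale with variance function $V_{\tilde h}$, and put
$$W=D_{\tilde k}+BC\,D_{\tilde g}(\tau).$$
Both $V_{\tilde h}$ and $B$ arise from the following lemma. It is the only place where independence between individuals is used.

**Lemma 2.4.** *Let $x_i$ be bounded processes such that, for each fixed $t$, the pairs $(x_i(t),\lambda_i(t))$ are pairwise independent and identically distributed. If $\max_i\|x_{n,i}-x_i\|=o_p(1)$, then*
$$\Big\|\frac1n\sum_i\int_0^\cdot x_{n,i}\,d\Lambda_i-\int_0^\cdot\mathbb E\big(x_1(u)\lambda_1(u)\big)du\Big\|=o_p(1).$$

*Proof.* See Appendix.

## 3 The Wild Bootstrap and a Joint Weak Convergence Result

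Let the multipliers $G_{i,j}$, $i,j\in\mathbb N$, be i.i.d. with mean zero and variance one, and independent of $\mathcal F$. For integrands $f=(f_{n,i})$ determined by the data, let
$$D^*_{n,f}(t)=\frac1{\sqrt n}\sum_{i,j:\,T_{i,j}\le t}f_{n,i}(T_{i,j})\,G_{i,j}.$$
Given a bootstrap version $C_n^*$ of $C_n$, the wild bootstrap estimators are
$$\hat\beta_n^*=\hat\beta_n+\frac1{\sqrt n}C_n^*D^*_{n,\hat g}(\tau),\qquad X_n^*(t)=\frac1n\sum_{i,j:\,T_{i,j}\le t}k_{n,i}(T_{i,j},\hat\beta^*_n)(1+G_{i,j}).$$
The representation (I.19) of DDG reads
$$\sqrt n(X_n^*-X_n)=D^*_{n,\hat k}+B_n^*C_n^*D^*_{n,\hat g}(\tau)+o_p(1), \tag{2}$$
where
$$B_n^*(t)=\frac1n\sum_{i,j:\,T_{i,j}\le t}\hat K_{n,i}(T_{i,j})(1+G_{i,j}).$$
Their Assumption I.3.9 is the following.

**Assumption 3.1.** *$C_n^*=C_n+o_p(1)$.*

Take a second array $(G'_{i,j})$ with the same law as $(G_{i,j})$ and independent of everything else, and let $D^{**}_{n,f}$ be the replicate built from it. The next lemma is the core of the argument.

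**Lemma 3.2.** *Let the $f_{n,i}$ be $r$-dimensional, predictable and locally bounded. Let $V(t)=\int_0^tv(u)\,du$, where $v$ is deterministic, integrable and positive semidefinite. Suppose that*

*(a) $V_n(t):=\frac1n\sum_i\int_0^tf_{n,i}^{\otimes2}\,d\Lambda_i\xrightarrow{\mathbb P}V(t)$ for every $t\in\mathcal T$;*

*(b) $\max_i\|f_{n,i}\|=o_p(\sqrt n)$.*

*Then $(D_{n,f},D^*_{n,f},D^{**}_{n,f})$ converges in law in $(D(\mathcal T))^{3r}$ to a triple of independent continuous centred Gaussian martingales, each with variance function $V$.*

*Proof.* See Appendix.

The remaining ingredients of (1) and (2) need only first-order approximations.

**Lemma 3.3.** *Under Assumptions 2.1 and 2.2, Lemma 3.2 applies to $f=h$ with $V=V_{\tilde h}$, and*
$$B_n=B+o_p(1),\qquad B_n^*=B+o_p(1),\qquad D^*_{n,\hat h}=D^*_{n,h}+o_p(1).$$

*Proof.* See Appendix.

We can now state Theorem I.3.10 of DDG, without its requirement that $\mathbb E G_{1,1}^4<\infty$.

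**Theorem 3.4.** *Suppose that (2) and Assumptions 2.1, 2.2, 2.3 and 3.1 hold. Then, conditionally on $\mathcal F$, the process $\sqrt n(X_n^*-X_n)$ converges in law to $W$ in $(D(\mathcal T))^p$, in probability. That is,*
$$d\big[\mathcal L(\sqrt n(X_n^*-X_n)\mid\mathcal F),\ \mathcal L(W)\big]\xrightarrow{\mathbb P}0. \tag{3}$$
*If (1) holds as well, then $\sqrt n(X_n-X)$ converges in law to $W$, and*
$$d\big[\mathcal L(\sqrt n(X_n^*-X_n)\mid\mathcal F),\ \mathcal L(\sqrt n(X_n-X))\big]\xrightarrow{\mathbb P}0. \tag{4}$$

*Proof.* See Appendix.

## 4 Example

Theorem 3.4 applies wherever DDG's theorem does. Sometimes it is quicker to use Lemma 3.2 directly, as in the following one-dimensional case of the setting of Bluhmki et al. (2019).

**Example 4.1** (Nelson–Aalen estimator). Let $\lambda_i=Y_i\alpha$ with predictable at-risk indicators $Y_i$, and let $A(t)=\int_0^t\alpha(u)\,du$ be finite. Put $Y=\sum_iY_i$ and suppose that $\|Y/n-y\|=o_p(1)$ for a deterministic $y$ bounded away from zero.

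The integrands $f_{n,i}=n\mathbf 1\{Y>0\}/Y$, with $0/0=0$, satisfy (b). They also satisfy (a) with $V(t)=\int_0^t y^{-1}dA$. With probability tending to one, the Nelson–Aalen estimator satisfies $\sqrt n(\hat A_n-A)=D_{n,f}$, and its bootstrap counterpart is $D^*_{n,f}$. The proof of Theorem 3.4, with the map $\Phi$ there equal to the identity, gives (4). No further assumption on the dependence between individuals is needed.

## 5 Discussion

DDG reach their main theorem through six lemmas and Theorem I.2.6. That route uses two versions of Rebolledo's theorem, Lenglart's inequality, the predictable covariation of the bootstrap martingale, a conditional Lindeberg condition and nested subsequences. None of these is needed here. The Gaussian limits all come from identity (7) below, and conditional convergence comes from identity (8).

DDG also point out a difficulty with asymmetric multipliers: the large jumps of the bootstrap process need not form a martingale (their Example I.3.3). This difficulty does not arise in our proof, because the jumps are never split by size. A second-order expansion of the characteristic function of $\xi$ takes the place of that step, which is also why two moments suffice.

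As in DDG's theorem, the representations (1) and (2) and the consistency of $C_n^*$ are hypotheses to be checked in each model. We have not revisited those verifications, nor the application to Fine–Gray models in their Part II.

## Appendix A: Proofs

Besides Lévy's continuity theorem and the basic rules of weak convergence (portmanteau, Slutsky, continuous mapping), we use two textbook facts.

**(F1)** If the $f_i$ are predictable and $\mathbb E\int_0^\tau|f_i|^2d\Lambda_i<\infty$, then $\sum_i\int_0^\cdot f_i\,dM_i$ is a centred martingale, and
$$\mathbb E\Big|\sum_i\int_0^\tau f_i\,dM_i\Big|^2=\mathbb E\sum_i\int_0^\tau|f_i|^2dN_i=\mathbb E\sum_i\int_0^\tau|f_i|^2d\Lambda_i .$$
See Andersen et al. (1993, Sections II.3–II.4).

**(F2)** (Doob's inequality.) A nonnegative right-continuous submartingale $H$ on $[s,t]$ satisfies $\mathbb P(\sup_{[s,t]}H>\varepsilon)\le\mathbb EH(t)/\varepsilon$.

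Given $\mathcal F$, the process $D^*_{n,f}$ consists of the partial sums of finitely many independent centred vectors. Hence (F2) applies conditionally to nonnegative convex functions of it and of its increments.

### A.1 Proofs of Section 2

**Proof of Lemma 2.4.** Replacing $x_{n,i}$ by $x_i$ causes an error of at most $\max_i\|x_{n,i}-x_i\|\cdot\frac1n\sum_i\Lambda_i(\tau)$. This is $o_p(1)$, since the second factor has mean $\mathbb E\Lambda_1(\tau)$.

After this replacement, the expectation of the norm in the lemma is at most $\int_0^\tau\delta_n(u)\,du$, where
$$\delta_n(u)=\mathbb E\Big|\frac1n\sum_i\eta_i-\mathbb E\eta_1\Big|,\qquad \eta_i=x_i(u)\lambda_i(u).$$
For almost every $u$, the $\eta_i$ are integrable. Truncating them at level $\rho$ and using pairwise independence gives
$$\delta_n(u)\le\rho/\sqrt n+2\,\mathbb E\big(|\eta_1|\mathbf 1\{|\eta_1|>\rho\}\big).$$
Thus $\delta_n(u)\to0$. Moreover, $\delta_n(u)$ is at most a constant times the integrable function $\mathbb E\lambda_1(u)$, so dominated convergence applies. ∎

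### A.2 Proofs of Section 3

**Proof of Lemma 3.2.** Write $Z_n=(Z_n^1,Z_n^2,Z_n^3)=(D_{n,f},D^*_{n,f},D^{**}_{n,f})$, and let $Z$ be the asserted limit.

Put $L=\operatorname{tr}V(\tau)+1$. The process $\operatorname{tr}V_n$ is continuous, adapted and nondecreasing. Multiply $f_{n,i}(u)$ by the predictable indicator $\mathbf 1\{\operatorname{tr}V_n(u)\le L\}$. By (a), this changes nothing on an event whose probability tends to one. We may therefore assume that
$$\operatorname{tr}V_n(\tau)\le L. \tag{5}$$

*Step 1: finite-dimensional distributions.* Every linear combination of finitely many values of $Z_n$ has the form
$$S_n=\sum_{\nu=1}^3\int_0^\tau\theta_\nu^\top dZ_n^\nu$$
with deterministic step functions $\theta_\nu:\mathcal T\to\mathbb R^r$. The same combination of values of $Z$ is centred normal with variance $\sigma^2=\sum_\nu\int_0^\tau\theta_\nu^\top\,dV\,\theta_\nu$. Define the three-dimensional vectors
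$$a_i=n^{-1/2}\big(\theta_\nu^\top f_{n,i}\big)_{\nu=1}^3,\qquad \xi_{i,j}=(1,G_{i,j},G'_{i,j})^\top,\qquad \mu=\mathbb E\xi_{1,1}=(1,0,0)^\top .$$
Then
$$S_n=\sum_{i,j:\,T_{i,j}\le\tau}a_i(T_{i,j})^\top\xi_{i,j}-\sum_i\int_0^\tau a_i^\top\mu\,d\Lambda_i .$$
By (b), $\max_i\|a_i\|=o_p(1)$. By (5) and (a), the sum
$$\sum_i\int_0^\tau|a_i|^2d\Lambda_i=\sum_\nu\int_0^\tau\theta_\nu^\top\,dV_n\,\theta_\nu$$
is bounded by a constant $\kappa$ and tends to $\sigma^2$ in probability.

Let $\varphi(a)=\mathbb E\exp(\mathrm i\,a^\top\xi_{1,1})$ and $\psi(a)=\varphi(a)-1-\mathrm i\,a^\top\mu$. Because $\mathbb E\xi_{1,1}^{\otimes2}=I_3$, we have $|\psi(a)|\le|a|^2/2$ for all $a$, and $\psi(a)=-|a|^2/2+o(|a|^2)$ as $a\to0$. Consequently $\Psi_n(t)=\sum_i\int_0^t\psi(a_i)\,d\Lambda_i$ satisfies
$$\|\Psi_n\|\le\kappa/2,\qquad \Psi_n(\tau)\xrightarrow{\mathbb P}-\sigma^2/2. \tag{6}$$

Now consider the $\mathcal F_1$-adapted process
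$$U(t)=\exp\Big(-\sum_i\int_0^t(\varphi(a_i)-1)\,d\Lambda_i\Big)\prod_{i,j:\,T_{i,j}\le t}\varphi\big(a_i(T_{i,j})\big).$$
Since $|\varphi|\le1$ and $\operatorname{Re}(\varphi-1)=\operatorname{Re}\psi$, we have $\|U\|\le e^{\kappa/2}$. Between events, $dU=-U\sum_i(\varphi(a_i)-1)\,d\Lambda_i$. At a jump of $N_i$ no other process jumps, so $U$ is multiplied by $\varphi(a_i)$. Hence, path by path,
$$U(t)=1+\sum_i\int_0^tU(u-)\big(\varphi(a_i(u))-1\big)\,dM_i(u).$$
The integrands are bounded and predictable, so $\mathbb EU(\tau)=1$ by (F1).

On the other hand, the $\xi_{i,j}$ are i.i.d. and independent of $\mathcal F$. Integrating them out shows that $U(\tau)=e^{-\Psi_n(\tau)}\,\mathbb E(e^{\mathrm iS_n}\mid\mathcal F)$. Therefore
$$\mathbb E\exp\big(\mathrm iS_n-\Psi_n(\tau)\big)=1. \tag{7}$$
By (7), (6) and bounded convergence,
$$\big|e^{\sigma^2/2}\,\mathbb Ee^{\mathrm iS_n}-1\big|\le\mathbb E\big|e^{\sigma^2/2}-e^{-\Psi_n(\tau)}\big|\longrightarrow0 .$$
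As the $\theta_\nu$ were arbitrary, the finite-dimensional distributions of $Z_n$ converge to those of $Z$.

*Step 2: from a grid to the whole path.* Let $t_l=l\tau/m$ for $l=0,\dots,m$, and let $\pi_mx(t)$ be the value of the path $x$ at the largest grid point not exceeding $t$.

Fix a real coordinate $z_n$ of $Z_n$ and put $\Delta_{n,l}=z_n(t_l)-z_n(t_{l-1})$. By Step 1, $\Delta_{n,l}$ converges in law to some $\Delta_l\sim\mathcal N(0,s_l)$, where $s_l$ is the increment of a diagonal entry of $V$ over $[t_{l-1},t_l]$. By (F1) and (5), $\mathbb E\Delta_{n,l}^2\le L$; for the replicates, condition on $\mathcal F$ first. In particular, the $\Delta_{n,l}$ are uniformly integrable.

Apply (F2) on $[t_{l-1},t_l]$ to $(|z_n(t)-z_n(t_{l-1})|-\varepsilon)^+$. For the replicates, do so conditionally on $\mathcal F$ and then take expectations. Summing over $l$ and using $(|x|-\varepsilon)^+\le x^4/\varepsilon^3$, we obtain
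$$\limsup_{n\to\infty}\mathbb P\big(\|z_n-\pi_mz_n\|>2\varepsilon\big)\le\frac1\varepsilon\sum_{l=1}^m\mathbb E(|\Delta_l|-\varepsilon)^+\le\frac3{\varepsilon^4}\sum_{l=1}^ms_l^2\le\frac{3L}{\varepsilon^4}\max_ls_l .$$
Since $V$ is continuous, the right-hand side tends to zero as $m\to\infty$.

Let $F$ be bounded and Lipschitz on $(D(\mathcal T))^{3r}$. Then $F$ is also Lipschitz for $\|\cdot\|$, and
$$|\mathbb EF(Z_n)-\mathbb EF(Z)|\le\mathbb E|F(Z_n)-F(\pi_mZ_n)|+|\mathbb EF(\pi_mZ_n)-\mathbb EF(\pi_mZ)|+\mathbb E|F(\pi_mZ)-F(Z)| .$$
Let first $n\to\infty$ and then $m\to\infty$. The first term vanishes by the preceding bound, the second by Step 1, and the third by the continuity of $Z$. ∎

**Proof of Lemma 3.3.** Assumption 2.1 gives $\max_i\|h_{n,i}\|=O_p(1)$, which implies (b). It also gives $\max_i\|h_{n,i}^{\otimes2}-\tilde h_i^{\otimes2}\|=o_p(1)$, so Lemma 2.4 yields (a) with $V=V_{\tilde h}$. In the same way, Assumption 2.2 shows that Lemma 3.2 applies to $f_{n,i}=\tilde K_i$, read as a vector. In particular, $D_{n,\tilde K}$ and $D^*_{n,\tilde K}$ are $O_p(1)$.

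The variable
$$R_n=\frac1n\sum_{i,j:\,T_{i,j}\le\tau}(1+|G_{i,j}|)$$
has mean at most $2\,\mathbb E\Lambda_1(\tau)$. Replacing $\hat K_{n,i}$ by $\tilde K_i$ therefore changes $B_n^*$ by at most $R_n\max_i\|\hat K_{n,i}-\tilde K_i\|=o_p(1)$. Writing $dN_i=d\Lambda_i+dM_i$ and applying Lemma 2.4, we get
$$B_n^*=\frac1n\sum_i\int_0^\cdot\tilde K_i\,d\Lambda_i+\frac{D_{n,\tilde K}+D^*_{n,\tilde K}}{\sqrt n}+o_p(1)=B+o_p(1).$$
The same calculation, with $K_{n,i}$ in place of $\hat K_{n,i}$ and without the multipliers, gives $B_n=B+o_p(1)$.

Finally, apply (F2) conditionally to $|D^*_{n,\hat h}-D^*_{n,h}|^2$:
$$\mathbb P\big(\|D^*_{n,\hat h}-D^*_{n,h}\|>\varepsilon\mid\mathcal F\big)\le\frac1{n\varepsilon^2}\sum_i\int_0^\tau|\hat h_{n,i}-h_{n,i}|^2dN_i\le\frac{R_n}{\varepsilon^2}\max_i\|\hat h_{n,i}-h_{n,i}\|^2=o_p(1).$$
The left-hand side is at most one, so its expectation tends to zero. ∎

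**Proof of Theorem 3.4.** For a path $x=(x_k^\top,x_g^\top)^\top$ in $(D(\mathcal T))^{p+b}$, put $\Phi(x)=x_k+BC\,x_g(\tau)$, so that $W=\Phi(D_{\tilde h})$. The map $\Phi$ is measurable. It is continuous at every continuous path, because Skorohod convergence to such a path is uniform. By Lemmas 3.2 and 3.3, the triple
$$(W_n,W_n^*,W_n^{**})=\big(\Phi(D_{n,h}),\,\Phi(D^*_{n,h}),\,\Phi(D^{**}_{n,h})\big)$$
converges in law to three independent copies of $W$. Since $D^*_{n,h}=O_p(1)$, representation (2), Lemma 3.3 and Assumptions 2.3 and 3.1 give
$$\sqrt n(X_n^*-X_n)=W_n^*+o_p(1).$$

Let $F$ be a bounded continuous real function on $(D(\mathcal T))^p$ with $\mathbb EF(W)=0$. Given $\mathcal F$, the processes $W_n^*$ and $W_n^{**}$ are independent and have the same law. Hence
$$\mathbb E\Big[\mathbb E\big(F(W_n^*)\mid\mathcal F\big)^2\Big]=\mathbb E\big[F(W_n^*)F(W_n^{**})\big]\longrightarrow\big(\mathbb EF(W)\big)^2=0. \tag{8}$$
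The pair $(\sqrt n(X_n^*-X_n),W_n^*)$ converges in law to $(W,W)$, so $\mathbb E|F(\sqrt n(X_n^*-X_n))-F(W_n^*)|\to0$. Together with (8), this yields
$$\mathbb E\big(F(\sqrt n(X_n^*-X_n))\mid\mathcal F\big)\xrightarrow{\mathbb P}0 .$$
By the definition of the weak topology, every $d$-ball around $\mathcal L(W)$ contains a set of the form $\{Q:\max_{l\le m}|\int F_l\,dQ|<\delta\}$, with $\delta>0$ and finitely many such functions $F_1,\dots,F_m$. This proves (3).

If (1) holds, then Lemma 3.3 and Assumption 2.3 likewise give $\sqrt n(X_n-X)=W_n+o_p(1)$, which converges in law to $W$. Now (4) follows from (3) and the triangle inequality. ∎

## References

Aldous, D. (1989). Stopping times and tightness. II. *Annals of Probability* 17, 586–595.

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Beyersmann, J., Di Termini, S. and Pauly, M. (2013). Weak convergence of the wild bootstrap for the Aalen–Johansen estimator of the cumulative incidence function of a competing risk. *Scandinavian Journal of Statistics* 40, 387–402.

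Bluhmki, T., Dobler, D., Beyersmann, J. and Pauly, M. (2019). The wild bootstrap for multivariate Nelson–Aalen estimators. *Lifetime Data Analysis* 25, 97–127.

Bücher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *Journal of Theoretical Probability* 32, 1145–1165.

Dietrich, M. T., Dobler, D. and de Gunst, M. C. M. (2023). Wild bootstrap for counting process-based statistics. arXiv:2310.17308.

Dietrich, M. T., Dobler, D. and de Gunst, M. C. M. (2025). Wild bootstrap for counting process-based statistics: a martingale theory-based approach. *Lifetime Data Analysis* 31, 631–657.

Dobler, D., Pauly, M. and Scheike, T. H. (2019). Confidence bands for multiplicative hazards models: flexible resampling approaches. *Biometrics* 75, 906–916. Preprint: arXiv:1808.00242.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* 23, 169–192.

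Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd edition. Springer.

Lin, D. Y. (1997). Non-parametric inference for cumulative incidence functions in competing risks studies. *Statistics in Medicine* 16, 901–910.

Lin, D. Y., Wei, L. J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. *Biometrika* 80, 557–572.

Loynes, R. M. (1976). A criterion for tightness for a sequence of martingales. *Annals of Probability* 4, 859–862.

Rebolledo, R. (1980). Central limit theorems for local martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 51, 269–286.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wu, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. *Annals of Statistics* 14, 1261–1295.
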